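# Direct estimation of the index in a single-index model at every noise level

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterated average derivative estimator of Hristache, Juditsky and Spokoiny recovers the index of a single-index model up to a Gaussian term of order $\sigma/\sqrt n$ and a remainder of order $n^{-2/3}\log n$. This remainder does not vanish with the noise level $\sigma$. For a random design and a link of Hölder smoothness $s\ge2$, we find the minimax rate for all $\sigma\in[0,1]$, including its logarithmic factors. The rate is $\sigma/\sqrt n$ exactly when $\sigma\gtrsim n^{-s}$. Below this level it behaves like $\sqrt\sigma$, until it reaches the noiseless rate $n^{-s-1}(\log n)^{1-\lfloor s\rfloor}$. One direct estimator attains all these rates without knowing the noise level, the smoothness or the design density. A further step gives efficiency whenever $n^s\sigma\to\infty$ and, for fixed $\sigma$, a Gaussian approximation with remainder $n^{-7/10}\log^2n$.

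*AMS subject classifications.* Primary 62G05; secondary 62G20, 62C20.

*Key words and phrases.* Single-index model, small noise, minimax rate, divided differences, iteration.

## 1. Introduction

We observe pairs $(X_i,Y_i)$ with $X_i\in Q=[0,1]^d$, $d\ge 2$, and
$$Y_i=g(\theta^\top X_i)+\sigma\varepsilon_i,\qquad i=1,\dots,n.\tag{1.1}$$
The link $g$, the unit vector $\theta$ and the noise level $\sigma$ are unknown. The aim is to estimate $\theta$, which is identified up to sign.

Semiparametric least squares estimates $\theta$ at the rate $n^{-1/2}$ [Ichimura (1993), Härdle, Hall and Ichimura (1993)], at the price of a nonconvex optimization. Average derivative estimators [Powell, Stock and Stoker (1989)] are explicit, but need a very smooth design density. Hristache, Juditsky and Spokoiny (2001), cited below as HJS, avoided both difficulties by adapting the smoothing windows to the current estimate. Their Theorem 1 concerns a link with bounded second derivative and nonzero average derivative. It gives, with probability $1-O(n^{-1}\log n)$,
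$$\hat\theta-\theta=\sigma\gamma/\sqrt n+O(n^{-2/3}\log n),\tag{1.2}$$
where $\gamma$ is Gaussian given the design.

Later work supplied limit laws and efficient estimators [Xia (2006), Cui, Härdle and Zhu (2011), Kuchibhotla and Patra (2020)], treated several indices [Dalalyan, Juditsky and Spokoiny (2008), Yuan, Xu, Kpotufe and Hsu (2023)] and exploited non-Gaussian errors [Xu, Jia, Chen and Chen (2026)]. These papers aim at the rate $n^{-1/2}$ or at its constant.

Much less is known about the role of $\sigma$. The simulations of HJS show errors roughly proportional to $\sigma$. However, the remainder in (1.2) contains a smoothing bias that is free of $\sigma$, so (1.2) can explain this only for $\sigma\gtrsim n^{-1/6}$. Exact data have been studied when the points $X_i$ can be chosen [Cohen, Daubechies, DeVore, Kerkyacharian and Picard (2012), Fornasier, Schnass and Vybíral (2012)]. For random points, slicing methods have noise-dependent bounds under monotonicity conditions on the link and linearity conditions on the design [Kereta and Klock (2021), Lanteri, Maggioni and Vigogna (2022)]. We know of no result that gives the best accuracy in (1.1) as a function of both $n$ and $\sigma$.

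We determine this accuracy. Let $g$ have Hölder smoothness $s\ge2$, and put
$$m=\lfloor s\rfloor,\qquad \sigma_n=n^{-s-1}(\log n)^{1-m}.$$
The minimax error is of order
$$r_n\asymp\begin{cases}\sigma/\sqrt n,& n^{-s}\le\sigma\le1,\\[1mm] \left(\dfrac{\sigma}{n^{s+1}\log^{m-1}(e/(n^s\sigma))}\right)^{1/2},&\sigma_n\le\sigma\le n^{-s},\\[3mm] \sigma_n,&0\le\sigma\le\sigma_n.\end{cases}\tag{1.3}$$
For the links of HJS, that is $s=2$, the optimal error is proportional to $\sigma$ down to $\sigma=n^{-2}$. For exact data it is $1/(n^3\log n)$, where (1.2) gives about $n^{-2/3}$. We also sharpen (1.2) at fixed $\sigma$. The average derivative is allowed to vanish throughout.

Several ingredients come from elsewhere. Rebuilding thin slabs around the current direction is the idea of HJS. Removing a smooth function by differencing goes back to variance estimation [Gasser, Sroka and Jennen-Steinmetz (1986)], and was used in partially linear and index models by Yatchew (1997) and Ahn, Ichimura, Powell and Ruud (2018). Shen, Gao, Witten and Han (2020) used unusually close pairs of random design points to estimate a variance. Weighting by estimated inverse variances is classical [Cochran (1954)]. The lower bound uses the integration by parts behind the van Trees inequality [Gill and Levit (1995)].

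Section 2 defines the estimators and Section 3 states the results. Section 4 contains the proofs, apart from a lemma on random regressors given in the Appendix.

## 2. Estimation procedure

We first explain the idea. Let $u$ be a unit vector close to $\theta$, and write $P_u=I-uu^\top$, $\delta=P_u\theta$ and $T_i=u^\top X_i$. Then
$$Y_i=g(T_i)+g'(T_i)\,\delta^\top P_uX_i+\sigma\varepsilon_i+O(|\delta|^2).\tag{2.1}$$
Take a few points whose projections $T_i$ lie within $1/n$ of each other, and form a normalized divided difference of their responses. This reduces the first term of (2.1) to $O(n^{-s})$. The second term survives, because the points are far apart in the directions orthogonal to $u$. We obtain a linear regression for $\delta$.

In some clusters the projections are unusually close, and the contribution of $g$ is much smaller than $n^{-s}$. When $\sigma<n^{-s}$, these clusters carry most of the information. We therefore group the clusters by tightness and let the residuals determine the weight of each group.

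The inputs are an integer upper bound $k\ge2$ on the smoothness and the integer order $q\ge2$ of the moment to be controlled. Put
$$M=12(k+2),\qquad N_0=d+12q,\qquad \kappa_n=n^{-1/5}\log^2n .$$
Split the sample into folds $0,\dots,M$ of size $\lfloor n/(M+1)\rfloor$. Let $D_u(t)$ be the distance from $t$ to the complement of the interval $\{u^\top x:x\in Q\}$.

### 2.1. Pilot estimator

Let $\Phi$ consist of the continuous functions that are bounded by $\log n$ and linear between consecutive multiples of $H=n^{-1/5}$. Let $\mathrm{RSS}(u)$ be the minimum over $\varphi\in\Phi$ of the average of $(Y_i-\varphi(u^\top X_i))^2$ on fold 0.

Start from any unit vector and $R=2$. While $R\ge n^{-2/5}\log^3n$, move to the minimizer of RSS over an $(R/\log n)$-net of the unit vectors within distance $R$ of the current one, and halve $R$. This takes $O(\log^dn)$ least squares fits.

Let $\tilde u$ be the last vector, $\tilde\varphi$ its fitted function and $a$ the right derivative of $\tilde\varphi$. Define
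$$\mathcal C=\{u:|u|=1,\ |u-\tilde u|\le\kappa_n^2\},\qquad \mathcal E=\{t:D_{\tilde u}(t)^d|a(t)|\ge\tfrac12\sup D_{\tilde u}^d|a|\}.$$

### 2.2. Iterative procedure

Set $u=\tilde u$ and perform the following steps on folds $1,\dots,M$ in turn.

1. Compute $T_i=u^\top X_i$. Retain the cells $[l/n,(l+1)/n)$ that have their midpoint in $\mathcal E$ and contain exactly $k+1$ of the $T_i$.

2. In a retained cell with midpoint $t$, label the observations $0,\dots,k$ and put $x_i=nT_i-l$. Let $c_i$ be proportional to $\prod_{i'\ne i}(x_i-x_{i'})^{-1}$, with $\sum c_i^2=1$. Compute
$$y=\sum c_iY_i,\qquad z=a(t)\sum c_iP_uX_i,$$
$$b_j=\frac1{(j-1)!}\int_0^1\Big|\sum c_i(x_i-x)_+^{j-1}\Big|\,dx,\qquad j=2,\dots,k.$$

3. For each $j$, order the retained cells by increasing $b_j$. Cut the list into consecutive groups of sizes $N_0,2N_0,4N_0,\dots$, dropping an incomplete last group.

4. In each group $G$, regress $y$ on $z$. Let $\hat\delta_G\in u^\perp$ be the least squares coefficient. Let $\hat v_G$ be the Euclidean norm of the residual vector divided by $|G|$.

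5. Summing over the groups of all $k-1$ orderings, put
$$\hat\delta=\sum_G\hat v_G^{-2}\hat\delta_G\Big/\sum_G\hat v_G^{-2}.$$
If some $\hat v_G$ is zero, take the first such $\hat\delta_G$. If there is no group, take $\hat\delta=0$. Replace $u$ by a point of $\mathcal C$ nearest to $u+\hat\delta$.

The last value of $u$ is the estimator $\hat\theta$.

### 2.3. Final correction

This step is needed only for the Gaussian approximation. It uses a bandwidth $h$ and a trimming level $\alpha>0$.

Run Sections 2.1 and 2.2 on one half of the sample, obtaining $a$ and a final direction $u$. In the other half, keep the observations whose $T_i=u^\top X_i$ falls in a cell $[lh,(l+1)h)\subset\{D_u\ge\alpha\}$. Let $\bar a_i$ be the mean of $a$ over that cell.

Regress $Y_i$ jointly on $\bar a_iP_uX_i$ and on the functions of $T_i$ that are polynomials of degree less than $k$ on each cell. Let $\hat\delta\in u^\perp$ be the coefficient of the first regressor, set to zero if it is not unique or has norm above 1. Record $u+\hat\delta$.

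Repeat with the halves exchanged. Orient the two vectors to have a nonnegative inner product, average them with weights proportional to the sizes of their regression halves, and normalize. Call the result $\hat\theta_{h,\alpha}$.

## 3. Theoretical properties of the estimators

### 3.1. Assumptions

**Assumption 1 (Design).** The $X_i$ are independent with a common density $p$ on $Q$. It satisfies $C_p^{-1}\le p\le C_p$ and $|p(x)-p(x')|\le C_p|x-x'|^{1/2}$ on $Q$.

**Assumption 2 (Errors).** The $\varepsilon_i$ are independent standard normal variables, independent of the design, and $0\le\sigma\le1$.

**Assumption 3 (Link function).** For some $s\in[2,k]$, the derivatives of $g$ of orders $0,\dots,\lceil s\rceil-1$ are bounded by $L$ on $[-d,d]$. The last of them is Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$. Moreover, $\mathbf E g'(\theta^\top X)^2\ge\lambda^2>0$.

Errors are measured after giving the estimator the sign that brings it closest to $\theta$. We write $\|U\|_q=(\mathbf E|U|^q)^{1/q}$. An event is *negligible* if its probability is $O(n^{-A})$ for every $A$.

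All statements are for $n\ge n_0$. The positive constants $c,C,n_0$ depend only on $d,k,q,L,\lambda,C_p$, and also on $s$ in the lower bounds and on $\alpha$ where it appears. They never depend on $\sigma$, $\theta$ or $g$.

### 3.2. Accuracy of $\hat\theta$

Put $F(x)=x\log^{m-1}(e/x)$ for $0<x\le1$, and
$$\bar\sigma=\sigma\vee\sigma_n,\qquad x_*=1\wedge n^s\bar\sigma,\qquad \nu=nF(x_*),\qquad r_n=\bar\sigma/\sqrt\nu .$$
This is the rate (1.3). Since $\log(e/x)\le(1+\log t)\log(e/(tx))$ when $1\le t\le 1/x$,
$$F(tx)\ge c\sqrt t\,F(x),\qquad 1\le t\le1/x.\tag{3.1}$$
One has $c\le\nu\le Cn$ and $c\sigma_n\le r_n\le C\bar\sigma$.

**Theorem 1.** *Under Assumptions 1–3, for all $s\in[2,k]$ and all $\sigma\in[0,1]$,*
$$\|\hat\theta-\theta\|_q\le Cr_n .$$

**Theorem 2.** *Let Assumptions 1 and 2 hold and let $\lambda\le L/(4d)$. For every $\sigma\in[0,1]$ and every estimator $\check\theta$, which may depend on $p$, $s$ and $\sigma$,*
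$$\sup_{\theta,g}\mathbf P\big(|\check\theta-\theta|\ge cr_n\big)\ge c.$$
*The supremum is over the pairs satisfying Assumption 3 with the given $s$.*

**Remark 1.** Thus $r_n$ is the minimax rate for each admissible design density. Adaptation to $\sigma$, $s$ and $p$ costs only a constant factor. The rate $\sigma/\sqrt n$ cannot be attained if $n^s\sigma\to0$.

### 3.3. Properties of the pilot and of the corrected estimator

**Proposition 1.** *Let Assumptions 1–3 hold. Outside a negligible event, and after replacing $(\theta,g)$ by $(-\theta,g(-\cdot))$ if necessary:*

(a) $\theta\in\mathcal C$;

(b) $\int_{\{D_{\tilde u}\ge\alpha\}}(a-g')^2\le C\kappa_n^2$ *for each fixed* $\alpha>0$;

(c) *$\mathcal E$ contains an interval of length $c$, and on $\mathcal E$ we have $D_{\tilde u}\ge c$, $c\le|a|\le C$ and $|a-g'|\le Cn^{-1/11}$.*

Let $\mu_u(t)=\mathbf E(X\mid u^\top X=t)$. With $^+$ denoting the Moore–Penrose inverse, define
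$$\psi_\alpha(x)=\mathbf 1\{D_\theta(\theta^\top x)\ge\alpha\}\,g'(\theta^\top x)\,\big(x-\mu_\theta(\theta^\top x)\big),$$
$$J_\alpha=\mathbf E\,\psi_\alpha(X)\psi_\alpha(X)^\top,\qquad \gamma^*=J_\alpha^+\,n^{-1/2}\sum_{i=1}^n\varepsilon_i\psi_\alpha(X_i).$$
Given the design, $\gamma^*$ is centered Gaussian. Its unconditional covariance is $J_\alpha^+$. The matrix $\sigma^2J_0^+$ is the usual semiparametric efficiency bound.

**Theorem 3.** *Let Assumptions 1–3 hold and let $\alpha>0$ be sufficiently small. For $C/n\le h\le n^{-1/2}$ and all $\sigma\in[0,1]$,*
$$\Big\|\hat\theta_{h,\alpha}-\theta-\frac{\sigma\gamma^*}{\sqrt n}\Big\|_q\le C\frac{\sigma}{\sqrt n}\Big(\kappa_n+\frac1{\sqrt{nh}}\Big)+Ch^{s+1/2}.$$

**Corollary 1.** (i) *For $h=n^{-1/2}$, with probability at least $1-1/n$,*
$$\big|\hat\theta_{h,\alpha}-\theta-\sigma\gamma^*/\sqrt n\big|\le Cn^{1/q}\big(\sigma n^{-7/10}\log^2n+n^{-5/4}\big).$$
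*For $q>30$ this is $o(n^{-2/3})$.*

(ii) *Let $\sigma$ vary with $n$ so that $n^s\sigma\to\infty$. Take $nh=\sqrt n\wedge(n^s\sigma)^{1/(s+1)}$ and let $\alpha\to0$ slowly enough. Then $\sqrt n(\hat\theta_{h,\alpha}-\theta)/\sigma$ converges in law to $N(0,J_0^+)$.*

### 3.4. Comments

The order $n^{-7/10}$ is familiar from the second-order theory of shift estimation [Dalalyan, Golubev and Tsybakov (2006)]. We make no optimality claim for the remainder in Theorem 3. Its role is to improve (1.2) and to extend efficiency to the whole range $n^s\sigma\to\infty$.

Our assumptions are stronger than those of HJS in two respects. We keep the signal strength $\lambda$ fixed. We also average over a random design with a Hölder density, whereas HJS condition on the design. The next result shows that averaging is necessary: Theorem 1 is false if the supremum over links is taken after the design is fixed.

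**Proposition 2.** *In the setting of Theorem 2, let $\sigma=n^{-s}$, so that $r_n=n^{-s-1/2}$. With probability at least $1/2$, the design is such that every estimator satisfies*
$$\sup_{\theta,g}\mathbf P\big(|\check\theta-\theta|\ge c\,n^{-s-1/3}(\log n)^{(1-m)/3}\,\big|\,X_1,\dots,X_n\big)\ge c.$$

The number of folds and the group sizes were chosen to keep the proofs short. We have not optimized the constants or studied the procedure numerically.

## 4. Proofs

Theorem 1 rests on the following bound for one iteration.

**Proposition 3.** *Fix an outcome of fold 0 for which the conclusions of Proposition 1 hold, and a nonrandom $u\in\mathcal C$. If $u^+$ is the result of steps 1–5 on a new fold, then*
$$\|u^+-\theta\|_q\le Cr_n+n^{-1/12}|u-\theta| .$$

We need two lemmas. Let $p_u$ be the density of $u^\top X$.

**Lemma 1.** *We have $cD_u^{d-1}\le p_u\le C$. If $D_u(t)\ge\alpha$, the conditional density of $P_uX$ on $u^\perp$, given $u^\top X=t$, is at most $C$. If also $D_{u'}(t')\ge\alpha$, then*
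$$|\mu_u(t)-\mu_{u'}(t')|\le C(|u-u'|+|t-t'|)^{1/2}.$$

*Proof.* Reflect the cube so that $u$ has nonnegative entries. The section $K=Q\cap\{u^\top x=t\}$ contains a point $x^0$ of the main diagonal, and the ball of radius $D_u(t)/\sqrt d$ around $x^0$ lies in $Q$. Since $K$ has diameter at most $\sqrt d$, the first two claims follow.

Put $\epsilon=|u-u'|+|t-t'|$, which we may assume small, and let $K'$ be the second section. Some isometry $O$ maps the first hyperplane onto the second and moves points of $Q$ by at most $C\epsilon$. Shrink $K$ towards $x^0$ by a factor $1-C'\epsilon$. For $C'$ large, the resulting set is at distance at least $C\epsilon$ from $\partial Q$, so $O$ maps it into $K'$. The same argument applies to $O^{-1}$. Hence $OK$ and $K'$ differ by a set of $(d-1)$-volume $O(\epsilon)$, and the Hölder condition on $p$ gives the last claim. ∎

**Lemma 2.** *In a retained cell, $|\sum c_ig(T_i)|\le Ln^{-s}b_m$ and $b_m\le C$. If $(x_0,\dots,x_k)$ has density at least $c$ on $[0,1]^{k+1}$, then $\mathbf P(b_m\le x)\ge cF(x)$ for $0<x\le1$.*

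*Proof.* The weights $c_i$ annihilate polynomials of degree less than $k$. By Taylor's formula with integral remainder,
$$b_m=\sup\Big\{\Big|\sum c_i\varphi(x_i)\Big|:\ \|\varphi^{(m)}\|_\infty\le1\Big\}.$$
Subtracting a polynomial, we may assume here that $\varphi$ and its lower derivatives are also bounded by 1 on $[0,1]$. Hence $b_m\le\sqrt{k+1}$.

Subtract from $g$ its Taylor polynomial of degree $\lceil s\rceil-1$ at the left end of the cell. In the variable $x$, the difference has $m$th derivative at most $Ln^{-s}$ almost everywhere. This gives the first claim.

For the last claim, consider configurations with $x_0\in[0,1/8]$ and $x_i=x_0+w_i$, where $w_i\in(0,1/8)$ for $1\le i\le m$. Let the other $k-m$ points lie in fixed, mutually separated subintervals of $[1/2,1]$. With $\omega(x)=\prod_{i>m}(x-x_i)$, the divided difference of $\varphi$ equals
$$\varphi[x_0,\dots,x_k]=(\varphi/\omega)[x_0,\dots,x_m]+\sum_{i>m}\frac{\varphi(x_i)}{\prod_{i'\ne i}(x_i-x_{i'})}.$$
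Both terms are bounded, the first because $(\varphi/\omega)^{(m)}$ is bounded on $[0,1/4]$. The coefficient of $\varphi(x_0)$ has modulus at least $(w_1\cdots w_m)^{-1}$. After normalizing the coefficients we get $b_m\le Cw_1\cdots w_m$. The set of $w\in(0,1/8)^m$ with $Cw_1\cdots w_m\le x$ has volume at least $cx\log^{m-1}(e/x)$. ∎

**Proof of Proposition 3.** Let $\mathcal F$ be generated by all $T_i$ and $\varepsilon_i$ of the fold. By (2.1) and Proposition 1, each retained cell satisfies
$$y=z^\top\delta+\eta+\rho,\qquad \eta=\sum c_i\big(g(T_i)+\sigma\varepsilon_i\big),\qquad|\rho|\le\Delta:=Cn^{-1/11}|\delta|.\tag{4.1}$$
The cells, the groups and the values $\eta$ are $\mathcal F$-measurable. Let $\eta_G$ be the vector of these values in group $G$, and put
$$v_G=|\eta_G|/|G|,\qquad v_*=\min_Gv_G .$$

*Step 1: one group is accurate.* At least $cn$ cells have their midpoint in $\mathcal E$. Each has probability between $c/n$ and $C/n$, so it is retained with probability at least $c$. Changing one observation changes the number of retained cells by at most two. By the bounded differences inequality, at least $cn$ cells are retained outside a negligible event, which we discard.

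Given the cell counts, the configurations in the retained cells are independent and satisfy the density condition of Lemma 2. In the ordering by $b_m$, choose a group of nonrandom size $N\asymp\nu$. Its cells have ranks at most $2N$. Let $b$ be the largest $b_m$ in this group.

Let $t$ exceed a large constant. If $tx_*\ge\sqrt{k+1}$, then $b\le tx_*$. Otherwise Lemma 2 and (3.1) show that the expected number of cells with $b_m\le tx_*$ is at least $c\sqrt t\,\nu$. Chernoff's inequality then gives $\mathbf P(b>tx_*)\le e^{-c\sqrt t}$. Hence $\|b\|_q\le Cx_*$.

Given the $T_i$, the sums $\sum c_i\varepsilon_i$ are independent standard normal variables. Therefore
$$\|v_*\|_q\le C(\sigma+n^{-s}x_*)/\sqrt\nu\le Cr_n.\tag{4.2}$$

*Step 2: the weighted average when $\rho=0$.* Given $\mathcal F$, the vectors $z$ of different cells are independent and bounded. They have bounded densities on $u^\perp$ by Lemma 1, since $|a|\ge c$ and $\max|c_i|\ge(k+1)^{-1/2}$. As $\sum c_i=0$, the same lemma gives $|\mathbf E(z\mid\mathcal F)|\le Cn^{-1/2}$.

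Thus Lemma 4 of the Appendix applies to each group, conditionally on $\mathcal F$, with the unit vector $\eta_G/|\eta_G|$. If $\eta_G=0$, use any unit vector. Denote the quantities of that lemma by $\Gamma_G,S_G,R_G,\tau_G,U_G$.

If $\rho$ is deleted from (4.1), then $\hat\delta_G-\delta$ and $\hat v_G$ become
$$e_G^\circ=v_G\Gamma_G^{-1}S_G,\qquad v_G^\circ=R_Gv_G\le v_G.$$
Let $e^\circ$ be the average of the $e_G^\circ$ with weights proportional to $(v_G^\circ)^{-2}$, and put $e^\circ=0$ if $v_*=0$. For $v_*>0$,
$$|e^\circ|\le\Big|\sum_Gv_G^{-1}U_G\Big|\Big/\sum_Gv_G^{-2}.$$
Within each of the $k-1$ orderings, the $U_G$ are conditionally independent with bounded $q$th moments. Since the group sizes are geometric,
$$\sum_G|\mathbf E(U_G\mid\mathcal F)|^2\le C\sum_G\big(|G|^{-1}+|G|/n\big)\le C.$$
Apply the Marcinkiewicz–Zygmund inequality to the centered terms of each ordering, and the Cauchy–Schwarz inequality to the means. The conditional $L^q$ norm of $e^\circ$ is then at most $C(\sum v_G^{-2})^{-1/2}\le Cv_*$. By (4.2),
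$$\|e^\circ\|_q\le Cr_n.\tag{4.3}$$

*Step 3: the effect of $\rho$.* Let $\ell\le C\log n$ be the number of groups, and let $W=\max_G\tau_G^{-3}(1+|S_G|)\ge1$. Lemma 4 gives $\|W^2\|_q\le C\log n$. For every group,
$$|\hat v_G-v_G^\circ|\le\Delta,\qquad|\hat\delta_G-\delta-e_G^\circ|\le W\Delta,\qquad|e_G^\circ|\le Wv_G^\circ,\qquad v_G^\circ\ge v_*/W.$$
We also use the inequality $\sum w_G^{-1}/\sum w_G^{-2}\le\ell\min w_G$ for positive numbers $w_G$.

Suppose first that $v_*\le2W\Delta$. Since $|\hat\delta_G-\delta|\le W(\hat v_G+2\Delta)$,
$$|\hat\delta-\delta|\le W\big(\ell\min_G\hat v_G+2\Delta\big)\le C\ell W^2\Delta.$$
This also holds when some $\hat v_G$ is zero.

Suppose now that $v_*>2W\Delta$. Then $|\hat v_G/v_G^\circ-1|\le W\Delta/v_*<1/2$, so each normalized weight changes by a relative amount at most $CW\Delta/v_*$. The average of $|e_G^\circ|$ under the weights of Step 2 is at most $W\ell v_*$. Hence $|\hat\delta-\delta-e^\circ|\le C\ell W^2\Delta$.

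In both cases $|\hat\delta-\delta|\le|e^\circ|+C\ell W^2\Delta$. Since $\theta\in\mathcal C$,
$$|u^+-\theta|\le2|u+\hat\delta-\theta|\le2|\hat\delta-\delta|+2|\delta|^2.$$
The proposition follows from (4.3), because $Cn^{-1/11}\log^2n\le n^{-1/12}$ for large $n$. ∎

### 4.1. Proof of Proposition 1

Write $f(x)=g(\theta^\top x)$, and let $\|\cdot\|$ be the norm of $L^2(p)$. The function $g'$ is $L$-Lipschitz and $\sup_Q|g'(\theta^\top x)|\ge\lambda$. So $|g'(\theta^\top x)|\ge\lambda/2$ on a ball of radius $c$ in $Q$.

On chords of this ball parallel to $P_u\theta$, any function of $u^\top x$ is constant, while $f$ is monotone with slope at least $\lambda|P_u\theta|/2$ in modulus. Hence, for all $u$ and $\varphi$,
$$\|\varphi(u^\top\cdot)-f\|\ge c\min_\pm|u\pm\theta|.\tag{4.4}$$
In the other direction, interpolating $g$ or $g(-\cdot)$ at the knots gives some $\varphi\in\Phi$ for which the left side is at most $C\min_\pm|u\pm\theta|+CH^2$.

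The functions $f_1=\varphi(u^\top\cdot)$, $\varphi\in\Phi$, have an $n^{-2}$-net in the supremum norm whose log-cardinality is at most $Cn^{1/5}\log n$. The variable $(f_1-f)^2-2\sigma\varepsilon(f_1-f)$ satisfies Bernstein's condition with variance $C\|f_1-f\|^2\log^2n$ and scale $C\log^2n$. Its average over fold 0 is the excess of the mean squared residual of $f_1$ over that of $f$. By a union bound, outside a negligible event this excess differs from $\|f_1-f\|^2$ by at most
$$\tfrac12\|f_1-f\|^2+Cn^{-4/5}\log^3n,$$
simultaneously for all $f_1$.

Suppose the current vector is within $R$ of $\pm\theta$. Then the net contains a point within $R/\log n$ of $\pm\theta$, so the selected fit satisfies $\|f_1-f\|\le CR/\log n$. By (4.4), the next vector is within $R/2$ of $\pm\theta$. By induction, and after fixing the sign,
$$|\tilde u-\theta|+\|\tilde\varphi-g\|_{L^2(p_{\tilde u})}\le Cn^{-2/5}\log^2n.$$
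This proves (a).

Write $D=D_{\tilde u}$. The interpolant $\bar g$ of $g$ satisfies $|\bar g-g|\le LH^2$ and $|\bar g'-g'|\le LH$. On each mesh interval $\tilde\varphi-\bar g$ is linear, so there
$$\int(a-\bar g')^2\le12H^{-2}\int(\tilde\varphi-\bar g)^2.$$
Sum over the intervals on which $D\ge H$. On each of them $D$ varies by a factor at most 2, so Lemma 1 gives $\int D^{d-1}(a-\bar g')^2\le C\kappa_n^2$ over their union. This proves (b).

It also gives $D^d|a-g'|\le C\kappa_nH^{-1/2}$ on these intervals. Elsewhere $D\le2H$ and $|a|\le2H^{-1}\log n$. Hence $\sup D^d|a-g'|\le n^{-1/11}$. The function $D^d|g'|$ is Lipschitz and has maximum at least $c$, and both of its factors are bounded. This yields (c). ∎

### 4.2. Proof of Theorem 1

The exceptional event of Proposition 1 contributes $o(r_n)$ to the $L^q$ error. Outside it, each iterate lies in $\mathcal C$ and is independent of the next fold. Applying Proposition 3 conditionally $M$ times gives
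$$\|\hat\theta-\theta\|_q\le Cr_n+2n^{-M/12}.$$
Finally, $n^{-M/12}=n^{-k-2}\le Cr_n$. ∎

### 4.3. Proofs of Theorem 2 and Proposition 2

We construct a family of links that does not depend on the design, but is flexible enough to change the value at a single design point.

Fix $s'$ with $s<s'<m+1$. Let $\chi$ be smooth, equal to 1 on $[-1,1]$ and zero outside $(-2,2)$. Consider the functions
$$t\mapsto c_0\,n^{-s}(nw)^{s'}\chi(t/w-j)\,(t/w-j)^{l}.$$
Here $nw$ runs over the powers of two in $[n^{-3},1]$, the integer $j$ satisfies $|jw|\le d$, and $0\le l\le m$. List these functions as $e_1,\dots,e_A$ and put
$$g_\zeta(t)=2\lambda t+\sum_{b=1}^A\zeta_be_b(t),\qquad\zeta\in[-1,1]^A.$$
At each scale $w$ the supports have bounded overlap, so that scale contributes at most $Cc_0(nw)^{s'-s}$ to the Hölder norm of order $s$. These bounds are summable. For small $c_0$, every $g_\zeta$ therefore satisfies Assumption 3 for every $\theta$, and
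$$|g_\zeta'-2\lambda|\le Cn^{1-s}\le C/n.\tag{4.5}$$

For real points $T_1,\dots,T_n$, let $x_{i,l}$ be the minimum of 1 and $n$ times the distance from $T_i$ to its $l$th nearest neighbor. Put
$$B_i=x_{i,1}\cdots x_{i,m}\,x_{i,m+1}^{\,s'-m}.$$

**Lemma 3.** (i) *For each $i$ with $B_i\ge n^{-2}$ there is $v^{(i)}\in\mathbb R^A$ such that $\varphi_i=\sum_bv_b^{(i)}e_b$ satisfies*
$$\varphi_i(T_{i'})=\mathbf 1\{i'=i\},\qquad|v^{(i)}|\le Cn^s/B_i,\qquad|\varphi_i'(T_i)|\le mn/B_i.$$
*Each $v^{(i)}$ has at most $m+1$ nonzero coordinates, and each coordinate is nonzero in at most $m+1$ of these vectors.*

(ii) *If the $T_i$ are independent with densities at most $C$, then for $0<x\le1$,*
$$\mathbf P(B_i\le x)\le\mathbf E\min(1,x^2/B_i^2)\le CF(x).$$

*Proof.* (i) Choose $w$ with $x_{i,m+1}/8<nw\le x_{i,m+1}/4$, and $j$ with $|T_i/w-j|\le1/2$. At most $m$ other points lie within $3w$ of $T_i$. Taking the product over these points, set
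$$\varphi_i(t)=\chi(t/w-j)\prod_{i'}\frac{t-T_{i'}}{T_i-T_{i'}}.$$
This function has the required values. The derivative bound holds because all distances from $T_i$ are at least $B_i/n$.

As a polynomial in $t/w-j$, the product has coefficients at most $C\prod_{l\le m}(x_{i,m+1}/x_{i,l})$. Dividing by $c_0n^{-s}(nw)^{s'}$ gives the bound on $|v^{(i)}|$. Points that use the same pair $(w,j)$ are within $w$ of each other, so there are at most $m+1$ of them.

(ii) Define integers $j_l\ge0$ by $2^{-j_l-1}<x_{i,l}\le2^{-j_l}$. By a union bound over the neighbors, a given vector $(j_1,\dots,j_{m+1})$ has probability at most $C2^{-j_1-\dots-j_{m+1}}$. The event $B_i\le x$ forces
$$j_1+\dots+j_m\ge\log_2(1/x)-(s'-m)j_{m+1}-(m+1).$$
Summing over $j_1,\dots,j_m$ gives at most $CF(x)2^{-(m+1-s')j_{m+1}}$, which is summable in $j_{m+1}$. So $\mathbf P(B_i\le x)\le CF(x)$.

It follows that $\mathbf P(B_i\le2^jx)\le C2^jF(x)$ for all $j\ge0$. Multiplying by $4^{1-j}$ and summing bounds the expectation. ∎

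**Proof of Theorem 2.** Fix orthonormal vectors $\theta_0,\theta_\perp$. For $|\beta|\le r_n$ put $\theta_\beta=\theta_0\cos\beta+\theta_\perp\sin\beta$ and $T_i=\theta_\beta^\top X_i$. The derivative $\dot T_i$ in $\beta$ is bounded by $\sqrt d$. Let $\beta/r_n,\zeta_1,\dots,\zeta_A$ be independent with density $\cos^2(\pi x/2)$ on $[-1,1]$, and independent of the design and the errors.

*A set of designs.* Let $B_i^0$ be the value of $B_i$ at $\beta=0$. For a small constant $c_1$, put
$$x_\dagger=n^s(\sigma\vee c_1\sigma_n),\qquad \mathcal I=\{i:B_i^0\ge x_\dagger\},\qquad \Omega=n^{2s}\sum_{i=1}^n(x_\dagger\vee B_i^0)^{-2}.$$
Lemma 3(ii), or the trivial bound when $x_\dagger>1$, gives $\mathbf E\Omega\le Cr_n^{-2}$.

If $\sigma<c_1\sigma_n$, the probability that $\mathcal I$ misses some index is at most $CnF(x_\dagger)$. By (3.1) this is at most $C\sqrt{c_1}$, which we make smaller than $1/2$. Thus, with probability at least $1/4$, the design has the following two properties:

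- $\Omega\le Cr_n^{-2}$;
- if $\sigma<c_1\sigma_n$, then $\mathcal I=\{1,\dots,n\}$.

Fix such a design. For $i\in\mathcal I$, the distances from $T_i$ to the other points are at least $x_\dagger/n\ge cnr_n$ at $\beta=0$, and they change by at most $Cr_n$ as $\beta$ varies. Hence $B_i\ge B_i^0/2\ge n^{-2}$ for all $\beta$. Lemma 3(i) supplies vectors $v^{(i)}$, which are bounded measurable functions of $\beta$.

*A direction that leaves the data unchanged.* On the space of $(\beta,\zeta,\varepsilon)$, consider the vector field $V=(1,v,v')$ given by
$$v=-\sum_{i\in\mathcal I}g_\zeta'(T_i)\dot T_i\,v^{(i)},\qquad v_i'=\begin{cases}0,&i\in\mathcal I,\\-\sigma^{-1}g_\zeta'(T_i)\dot T_i,&i\notin\mathcal I.\end{cases}$$
It is well defined also for $\sigma=0$, since $\mathcal I$ then contains every index. The derivative of each $Y_i=g_\zeta(T_i)+\sigma\varepsilon_i$ along $V$ is zero.

Let $\varpi$ be the joint density of $(\beta,\zeta,\varepsilon)$, and put
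$$\Lambda=\partial_\beta\log\varpi+v^\top\nabla_\zeta\log\varpi+\operatorname{div}_\zeta v-\sum_iv_i'\varepsilon_i.$$
If $\hat\beta$ is a smooth compactly supported function of $Y_1,\dots,Y_n$, the derivative of $\hat\beta-\beta$ along $V$ is $-1$. Each component of $V$ is smooth in its own coordinate, so integration by parts gives
$$\mathbf E(\hat\beta-\beta)\Lambda=1.\tag{4.6}$$

*The second moment of $\Lambda$.* The first term of $\Lambda$ has second moment $Cr_n^{-2}$. The last has second moment at most $C\Omega$, because $\sigma^{-2}=n^{2s}x_\dagger^{-2}$ whenever some index lies outside $\mathcal I$.

For the second term, write $v=\bar v+\tilde v$, where $\bar v$ is obtained by replacing $g_\zeta'$ with $2\lambda$. The vector $\bar v$ does not depend on $\zeta$, and $|\bar v|^2\le C\Omega$ by Lemma 3(i). The coordinates of $\nabla_\zeta\log\varpi$ are independent and centered, with bounded variance. So $\bar v$ contributes at most $C\Omega$. By (4.5), $|\tilde v|^2\le Cn^{-2}\Omega$. Given $\beta$, the vector $\tilde v$ is supported on a fixed set of at most $(m+1)n$ coordinates. By Cauchy–Schwarz it contributes at most $C\Omega/n$.

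Finally, $\operatorname{div}_\zeta v=-\sum_{i\in\mathcal I}\dot T_i\varphi_i'(T_i)$. Its square is at most $Cn^3\sum_{i\in\mathcal I}(B_i^0)^{-2}\le C\Omega$, since $s\ge2$.

*Conclusion.* We have shown that $\mathbf E\Lambda^2\le Cr_n^{-2}$. By (4.6), $\mathbf E(\hat\beta-\beta)^2\ge cr_n^2$. Smooth compactly supported functions are dense in $L^2$ of the law of $(Y_1,\dots,Y_n)$, so this holds for every bounded measurable $\hat\beta$.

Given $\check\theta$, let $\hat\beta\in[-r_n,r_n]$ minimize the distance from $\theta_{\hat\beta}$ to $\pm\check\theta$. Then $|\hat\beta-\beta|\le C|\check\theta-\theta_\beta|$ and $|\hat\beta-\beta|\le2r_n$. The moment bound therefore implies that $|\check\theta-\theta_\beta|\ge cr_n$ with probability at least $c$. Average over the design. Since the prior does not depend on the design, the theorem follows. ∎

**Proof of Proposition 2.** Take $\beta=n^{-s-1/3}(\log n)^{(1-m)/3}$ and $\mathcal I=\{i:B_i^0\ge C_1n^s\beta\}$. With $v^{(i)}$ computed at $\theta_0$, put
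$$\zeta=\sum_{i\in\mathcal I}2\lambda\,(\theta_\beta-\theta_0)^\top X_i\;v^{(i)}.$$
For large $C_1$, Lemma 3(i) gives $\zeta\in[-1,1]^A$.

The pairs $(\theta_0,g_\zeta)$ and $(\theta_\beta,\,t\mapsto2\lambda t)$ give the same mean to $Y_i$ for $i\in\mathcal I$. The other means differ by at most $C\beta$. By Lemma 3(ii), the conditional Kullback–Leibler divergence has expectation at most
$$C\sigma^{-2}\beta^2\,nF(C_1n^s\beta)\le C.$$
It is thus bounded by a constant with probability at least $1/2$. Le Cam's two-point bound completes the proof. ∎

### 4.4. Proofs of Theorem 3 and Corollary 1

For small $\alpha$, the expectation of $g'(\theta^\top X)^2$ over $\{D_\theta(\theta^\top X)\ge\alpha\}$ is at least $\lambda^2/2$. By Lemma 1, $J_\alpha$ then has rank $d-1$ and its nonzero eigenvalues are at least $c$.

Condition on the half that produced $u$ and $a$, and assume the conclusions of Proposition 1 for it. Then $|\delta|\le C\kappa_n^2$. Let $n'$ be the size of the other half. Below, $O(\cdot)$ denotes a bound in every conditional $L^r$ norm, $r<\infty$. Matrices have one row for each kept observation, and $|\cdot|$ is the Frobenius norm.

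Let $\Pi$ be the projection onto the piecewise polynomials. Split the matrix with rows $\bar a_iP_uX_i$ as $\mathbf W=\mathbf B+\mathbf M$, where $\mathbf B$ has rows $\bar a_i(X_i-\mu_u(T_i))$. Given the $T_i$, these rows are independent, bounded and centered.

With $\mathbf g=(g(T_i))$, equation (2.1) reads $Y=\mathbf g+\mathbf W\delta+\sigma\varepsilon+\rho$. Taylor's formula, Lemma 1 and Proposition 1(b) give, in this order,
$$|(I-\Pi)\mathbf g|\le C\sqrt n\,h^s,\qquad|(I-\Pi)\mathbf M|\le C\sqrt{nh},\qquad|\rho|=O(\sqrt n\,\kappa_n|\delta|).$$
Given the $T_i$, the quantity $|\Pi\mathbf B|^2$ is a sum of at most $C/h$ independent terms, one for each cell. By Hoeffding's inequality they have bounded moments of all orders. Hence
$$|\Pi\mathbf B|^2\le C/h+O(h^{-1/2}).$$
A row of $\mathbf B$, taken as zero for a discarded observation, differs from $\psi_\alpha(X_i)$ by a bounded vector. By Proposition 1(b) and Lemma 1, its $L^2$ norm is at most $C(\kappa_n+h^{1/2}+|\delta|^{1/2})\le C\kappa_n$. Here we used that the two trimming indicators disagree with probability at most $C(h+|\delta|)$.

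It follows that $\hat J=\mathbf W^\top(I-\Pi)\mathbf W/n'$ satisfies
$$|\hat J-J_\alpha|\le C/(nh)+O(\kappa_n).$$
Also $\hat Ju=0$. If $nh$ exceeds a large constant, then outside a negligible event $\hat J$ has rank $d-1$ and $|\hat J^+-J_\alpha^+|\le C|\hat J-J_\alpha|$.

The normal equations give
$$n'\hat J(\hat\delta-\delta)=\sigma\mathbf B^\top\varepsilon-\sigma(\Pi\mathbf B)^\top\varepsilon+\sigma\mathbf M^\top(I-\Pi)\varepsilon+\mathbf B^\top(I-\Pi)\mathbf g+\mathbf M^\top(I-\Pi)\mathbf g+\mathbf W^\top(I-\Pi)\rho.$$
The first term is $\sigma\sum\varepsilon_i\psi_\alpha(X_i)+O(\sigma\sqrt n\,\kappa_n)$. The next two are Gaussian given the design, of orders $\sigma h^{-1/2}$ and $\sigma\sqrt{nh}$. The fourth is $O(\sqrt n\,h^s)$ by Hoeffding's inequality given the $T_i$. By Cauchy–Schwarz, the last two are $O(nh^{s+1/2})$ and $O(n\kappa_n|\delta|)$.

In particular, $\hat\delta$ is reset to zero only on a negligible event, and
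$$u+\hat\delta-\theta=\frac{\sigma}{n'}J_\alpha^+\sum\varepsilon_i\psi_\alpha(X_i)+O\Big(\frac\sigma{\sqrt n}\Big(\kappa_n+\frac1{\sqrt{nh}}\Big)+h^{s+1/2}+\kappa_n|\delta|\Big).$$
Remove the conditioning. By Theorem 1, $\|\delta\|_q\le Cr_n\le C(\sigma/\sqrt n+h^{s+1/2})$, so the last error term is absorbed by the others.

The weighted average over the two halves is therefore $\theta+\sigma\gamma^*/\sqrt n$, up to the remainder claimed. Since $\gamma^*\perp\theta$, normalization at most doubles this remainder and adds at most $\sigma^2|\gamma^*|^2/n$. This proves Theorem 3.

Corollary 1(i) follows from Markov's inequality. For (ii), the chosen $h$ makes the bound of Theorem 3 equal to $o(\sigma/\sqrt n)$ for each fixed $\alpha$, and hence also when $\alpha\to0$ slowly enough. Since $\mathbf E|\psi_\alpha-\psi_0|^2\le C\alpha$ with $C$ free of $\alpha$, the central limit theorem completes the proof. ∎

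## Appendix

The following lemma concerns least squares with random regressors and a fixed error vector. Its first part is a standard net argument for the smallest singular value.

**Lemma 4.** *Let $d+12q\le N\le n$. Let $z_1,\dots,z_N$ be independent vectors in $\mathbb R^{d-1}$ with $|z_l|\le C_0$, densities at most $C_0$, and $|\mathbf Ez_l|\le C_0n^{-1/2}$. Let $\mathbf Z$ be the matrix with these rows, and let $\eta\in\mathbb R^N$ be a fixed unit vector.*

*Let $R$ be the distance from $\eta$ to the column space of $\mathbf Z$, and let $\tau$ be the smallest singular value of $(N^{-1/2}\mathbf Z,\eta)$. Put*
$$\Gamma=\mathbf Z^\top\mathbf Z/N,\qquad S=\mathbf Z^\top\eta,\qquad U=R^{-2}\Gamma^{-1}S.$$
*Then $\tau\le R\le1$, the operator norm of $\Gamma^{-1}$ is at most $\tau^{-2}$, and $S$ has bounded moments of all orders. Moreover,*
$$\mathbf E\tau^{-12q}\le C,\qquad\|U\|_q\le C,\qquad|\mathbf EU|^2\le C\big(N^{-1}+N/n\big).$$

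*Proof.* The deterministic inequalities follow from the definition of $\tau$. The vector $S-\mathbf ES$ is sub-Gaussian by Hoeffding's inequality, and $|\mathbf ES|\le C_0\sqrt{N/n}$.

Let $(b,b_0)\in\mathbb R^{d-1}\times\mathbb R$ be a unit vector. If $|b|$ is below a small constant, then $|N^{-1/2}\mathbf Zb+b_0\eta|\ge1/2$. Otherwise the coordinates of $\mathbf Zb$ are independent with bounded densities. A ball of radius $2t\sqrt N$ in $\mathbb R^N$ has volume at most $(Ct)^N$, so
$$\mathbf P\big(|N^{-1/2}\mathbf Zb+b_0\eta|\le2t\big)\le(Ct)^N.$$
The matrix $(N^{-1/2}\mathbf Z,\eta)$ has operator norm at most $C_0+1$. The unit vectors of the second kind have a $t/(C_0+1)$-net with at most $(C/t)^{d-1}$ points. Thus $\mathbf P(\tau\le t)\le(Ct)^{N-d+1}$ for $t<1/2$. Since $N-d+1\ge12q+1$, this bounds $\mathbf E\tau^{-12q}$. The bound on $\|U\|_q$ follows from $|U|\le\tau^{-4}|S|$.

The density bound implies that the eigenvalues of $\mathbf E\Gamma$ are at least $c$. Also $R^2=1-S^\top\Gamma^{-1}S/N$. Hence
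$$|U-(\mathbf E\Gamma)^{-1}S|\le N^{-1}\tau^{-6}|S|^3+C\tau^{-2}|\Gamma-\mathbf E\Gamma|\,|S|.$$
The right side has expectation at most $CN^{-1/2}$. Together with the bound on $\mathbf ES$, this proves the last claim. ∎
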